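\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\title{Measuring turnover in networks that cannot be recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Correcting network turnover for selection error requires false-positive probabilities that are known with great precision. We show that turnover in a sparse partial-correlation network can be estimated from the underlying observations with no external calibration, and we bound the minimax error from above and below. Consider well-conditioned networks with \(p\) nodes, \(O(p)\) links of strength at least \(\kappa\), maximum degree \(d\), and order \(n\) observations per period. Once \(n\kappa^2\) exceeds a multiple of \(\log d\), the optimal error relative to network size is of exact order \(\min\{1,(\log p)/(n\kappa)\}\) until \(n\) reaches order \(d(\log p)/\kappa\), and is exponentially small in \(n\kappa^2\) thereafter. For \(n\ge(\log p)^5\), turnover can be estimated consistently if and only if \(n\kappa^2\to\infty\), even in the presence of hubs. This includes a range in which no procedure can locate the changed links, and no procedure can test even one prespecified link uniformly over the model. The upper bound needs only a fourth-moment condition. The lower bound holds for Gaussian data and for deciding whether any link has changed.
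\end{abstract}

\section{Introduction}

The number of links that appear or disappear between two periods is a basic measure of change in an economic network. The links are usually inferred from data, for example as the nonzero partial correlations among asset returns. A comparison of two estimated graphs then mixes real rewiring with sampling error. The question is how much of the real rewiring can be measured.

\citet{amed2026} give an unbiased adjustment when all pairs share a known sensitivity \(s\) and false-positive probability \(q\). They also identify the obstacle to using it. In a network with \(O(p)\) links, \(q\) must be known to within \(o(p^{-1})\), and they leave this calibration to validation data or replication. For graphs estimated from a sample, the error rates vary across pairs and depend on the unknown network, and the errors are dependent across pairs. Normal approximations do not supply accuracy \(o(p^{-1})\) when the sample is small relative to \(p\).

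Related questions have been studied in several literatures. \citet{balachandran2017}, \citet{chang2022} and \citet{macdonald2026} treat summaries of networks observed through an edge-misclassification model. Turnover can also be computed by recovering both graphs, which requires order \(\kappa^{-2}\log p\) observations for links of strength \(\kappa\) \citep{wang2010}; this order suffices under matrix \(\ell_1\) bounds \citep{cai2011}. \citet{zhao2014} estimate a sparse difference of precision matrices directly. \citet{gangrade2017} show that detecting a single changed link is about as costly as recovery. For Ising forests and high-temperature ferromagnets with a known reference model, \citet{gangrade2020} show that large changes are cheaper to detect. A single precision entry can be estimated at the rate \(n^{-1/2}+d(\log p)/n\) and no faster, where \(d\) is the maximum degree \citep{ren2015}, so edgewise inference restricts the degree \citep{liu2013,jankova2015}. \citet{das2026} use edgewise \(p\)-values to estimate the proportion of links, with error control on the scale \(p^2\). Counting signals that cannot be located is well understood for independent Gaussian coordinates \citep{cai2007,carpentier2019}, where the null distribution is known up to scale.

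We study turnover as a functional of the two sampling distributions. Put \(\eta=(\log p)/(n\kappa)\). For networks with \(O(p)\) links, \(d\le p^{1/2-\gamma}\) and \(n\kappa^2\ge C\log d\), we prove that the minimax absolute error \(\cR\) satisfies
\[
\frac{\cR}{p}\asymp\min(1,\eta)\quad\text{if } d\eta\ge C,
\qquad\qquad
\log\frac{p}{\cR}\asymp n\kappa^2\quad\text{if } d\eta\le c.
\]
Locating the changed links requires \(n\gtrsim\kappa^{-2}\log p\), and testing one given link requires \(n\gtrsim d(\log p)/\kappa\). Consistent estimation of turnover requires neither. In particular, it is possible when every edge-selection rule has worst-case discriminatory power \(s-q\) tending to zero.

The estimator rests on two facts. First, the sampling behavior of a threshold rule can be reproduced by a polynomial statistic whose mean is known exactly, whatever the distribution of the data. Second, the remainder of a debiased precision estimate cannot be made small at every pair, but it can be made smaller than \(\kappa/4\) at all except \(O(p\eta)\) pairs, regardless of the degrees. The lower bound shows that order \(p\eta\) changes can indeed be concealed.

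\section{Sampling model and adjusted turnover}

For a matrix, \(\|\cdot\|\) is the spectral norm, \(\|\cdot\|_F\) the Frobenius norm, \(|\cdot|_\infty\) the largest absolute entry, and \(\|\cdot\|_1\) the largest absolute row or column sum. The last norm is submultiplicative and dominates the first. Fix constants \(M\ge2\) and \(K\ge2M^2\). The letters \(c,C\) denote positive constants that depend only on \(M,K\), unless stated otherwise, and may change between occurrences.

Let \(p\ge3\), \(L\ge p\), \(0<\kappa\le1\) and \(1\le d\le M/\kappa\). The graph of a symmetric matrix \(\Omega\) joins \(i\ne j\) when \(\Omega_{ij}\ne0\). Let \(\cM\) be the set of positive definite \(p\times p\) matrices whose graph has at most \(L\) edges and maximum degree at most \(d\), and which satisfy
\[
\|\Omega\|_1\le M,\qquad \|\Omega^{-1}\|_1\le M,\qquad |\Omega_{ij}|\ge\kappa\ \text{ on every edge}.
\]
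The norm bounds hold, for example, when the diagonal is one and the off-diagonal absolute row sums are at most \(1-1/M\). The choice \(d=\lfloor M/\kappa\rfloor\) imposes no further restriction on degrees.

In period \(k=1,2\) we observe \(2n\) independent copies of a centered vector \(X\) with covariance \(\Sigma_k=\Omega_k^{-1}\), where \(\Omega_k\in\cM\). The periods are independent. The only distributional assumption is
\begin{equation}\label{eq:moment}
\Var(X^\top QX)\le K\|Q\|_F^2\qquad\text{for every matrix }Q.
\end{equation}
It holds for Gaussian data. For a suitable \(K\), it also holds whenever \(\Sigma_k^{-1/2}X\) has independent coordinates with bounded fourth moments.

Let \(E_k\) be the edge set of \(\Omega_k\), and let \(A_{ke}=\ind(e\in E_k)\) for each unordered pair \(e\). Latent turnover and its minimax error are
\[
T=\sum_e|A_{1e}-A_{2e}|,\qquad \cR=\inf_{\widetilde T}\sup\Ee|\widetilde T-T|,
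\]
where the supremum is over all pairs of distributions just described. Following \citet{amed2026}, we build the estimator from edge scores \(Z_{ke}\) as
\begin{equation}\label{eq:adjust}
\widetilde T=\sum_e\{Z_{1e}+Z_{2e}-2Z_{1e}Z_{2e}\}.
\end{equation}
Their scores are rescaled selection indicators. The first proposition records what is needed of general scores.

\begin{proposition}\label{prop:scores}
Let \(Z_1,Z_2\) be independent vectors with means \(\mu_k\). Suppose that \(|\mu_{ke}|\le2\) and \(\Cov(Z_k)\preceq\diag(v_{ke})\), with \(0\le v_{ke}\le1\). Then
\[
\Ee|\widetilde T-T|\le C\sum_{k,e}|\mu_{ke}-A_{ke}|+C\Big(\sum_{k,e}v_{ke}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
The function \(x+y-2xy\) equals \(|x-y|\) on \(\{0,1\}^2\) and is Lipschitz on \([-2,2]^2\). This bounds the bias. With \(\bar Z_k=Z_k-\mu_k\),
\[
\widetilde T-\Ee\widetilde T=\langle1-2\mu_2,\bar Z_1\rangle+\langle1-2\mu_1,\bar Z_2\rangle-2\langle\bar Z_1,\bar Z_2\rangle.
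\]
The first two terms have variances at most \(25\sum_ev_{1e}\) and \(25\sum_ev_{2e}\). The last inner product has variance \(\tr\{\Cov(Z_1)\Cov(Z_2)\}\le\sum_ev_{1e}v_{2e}\).
\end{proof}

We next construct scores that need no calibration. Let \(\xi_1,\dots,\xi_n\) be independent and identically distributed vectors indexed by pairs, with mean \(\theta\) and covariance \(\Gamma\preceq\sigma^2I\). Put \(\tau^2=8\sigma^2/n\), let \(\varepsilon\) be standard normal, and define
\[
\pi(t)=\Pp(|t+\tau\varepsilon|>\kappa/2),\qquad F(t)=\pi(t)-\pi(0).
\]
Thus \(F\) is the selection probability of an artificial Gaussian threshold rule, less its false-positive probability. It is even and entire, and takes values in \([0,1]\) on the real line. For \(x\in\mathbb R^n\), let \(U_r(x)=\binom nr^{-1}\sum_{|S|=r}\prod_{t\in S}x_t\). For an integer \(1\le R\le n/2\), set
\begin{equation}\label{eq:score}
Z_e=\sum_{r=1}^R\frac{F^{(r)}(0)}{r!}\,U_r(\xi_{1e},\dots,\xi_{ne}).
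\end{equation}
Unbiased estimation of a polynomial approximation to a nonsmooth functional is an idea of \citet{lepski1999}, and the variance calculation below uses the decomposition of \citet{hoeffding1948}.

\begin{proposition}\label{prop:calibration}
Let \(\epsilon_R=3\cdot2^{-R/2}\exp(2|\theta|_\infty^2/\tau^2)\). Then
\[
|\Ee Z_e-F(\theta_e)|\le\epsilon_R,\qquad
\Cov(Z)\preceq\diag\big(2\pi(\theta_e)\{1-\pi(\theta_e)\}+2\epsilon_R^2\big).
\]
Moreover, \(\Ee Z_e=0\) whenever \(\theta_e=0\).
\end{proposition}

\begin{proof}
Let \(F_R\) be the Taylor polynomial of \(F\) at zero of degree \(R\). Then \(\Ee Z_e=F_R(\theta_e)\), which gives the last claim. Expanding about the mean,
\[
Z_e=\sum_{r=0}^R\frac{F_R^{(r)}(\theta_e)}{r!}\,U_r(\xi_{1e}-\theta_e,\dots,\xi_{ne}-\theta_e).
\]
Products over different index sets are orthogonal, so
\[
\Cov(Z_e,Z_{e'})=\sum_{r=1}^R\frac{F_R^{(r)}(\theta_e)F_R^{(r)}(\theta_{e'})}{(r!)^2\binom nr}\,(\Gamma_{ee'})^r.
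\]
The entrywise \(r\)th power of \(\Gamma\) is a principal submatrix of \(\Gamma^{\otimes r}\), and is therefore at most \(\sigma^{2r}I\). Also \(r!\binom nr\ge(n/2)^r\). Hence
\begin{equation}\label{eq:cov}
\Cov(Z)\preceq\diag\Big(\sum_{r\ge1}\frac{(\tau/2)^{2r}}{r!}F_R^{(r)}(\theta_e)^2\Big).
\end{equation}

Differentiating the Gaussian density shows that \(\tau^r\pi^{(r)}(t)/\sqrt{r!}\) is the \(r\)th orthonormal Hermite coefficient of \(\varepsilon\mapsto\ind(|t+\tau\varepsilon|>\kappa/2)\). Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{r\ge1}\frac{\tau^{2r}}{r!}F^{(r)}(t)^2=\pi(t)\{1-\pi(t)\}.
\end{equation}
In particular, \(F=\sum_{j\ge1}\alpha_jf_j\) with \(|\alpha_j|\le1\) and \(f_j(t)=(t/\tau)^j/\sqrt{j!}\). Define a norm by \([f]_t^2=\sum_{r\ge0}(\tau/2)^{2r}f^{(r)}(t)^2/r!\). With \(z=t/\tau\),
\[
[f_j]_t^2=4^{-j}\sum_{r=0}^j\binom jr\frac{(4z^2)^{j-r}}{(j-r)!}\le2^{-j}e^{4z^2}.
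\]
Thus \([F-F_R]_{\theta_e}\le\sum_{j>R}[f_j]_{\theta_e}\le\epsilon_R\). The term \(r=0\) of this norm bounds the error in the mean. The remaining terms, together with \eqref{eq:cov} and \eqref{eq:parseval}, give the covariance bound.
\end{proof}

The mean of the score depends on the distribution only through \(\theta_e\), so skewness and heterogeneous variances produce no calibration error. The covariance is bounded as if the pairs were independent. It remains to find statistics \(\xi_t\) whose mean is close to the precision matrix at almost every pair.

\section{Calibration, hubs and sparsity}

Write
\[
\lambda=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad
\eta=\frac{\log p}{n\kappa},\qquad
\Lambda=1+\min\Big\{d^2,\ \Big(\frac{(\log p)^5}{n}\Big)^{1/4}\Big\}.
\]
The main case is
\begin{equation}\label{eq:range}
C_0\le n\kappa^2\le C_1\log p,\qquad \eta\le c_0,
\end{equation}
where \(C_1=4\cdot36^2M^4K\), \(C_0\) is large and \(c_0\) is small. The constants in the next two propositions do not depend on \(C_0,c_0\), which are chosen last. Put \(D=\min(2d+1,p)\), with \(d\) an integer. Under \eqref{eq:range},
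\begin{equation}\label{eq:small}
\lambda^2=\eta\kappa\le c_0,\qquad D\le3M/\kappa,\qquad D\log p\le3Mc_0n,\qquad D^2\le9M^2n/C_0.
\end{equation}
We work in one period and omit the index \(k\).

We use the median-of-means inequality in the following form \citep[see][]{lugosi2019}. For \(n\) independent and identically distributed variables with variance at most \(K\), and \(1\le x\le n/9\), the median of the means of \(\lceil8x\rceil\) equal groups is within \(9\sqrt{Kx/n}\) of the expectation with probability at least \(1-e^{-x}\). Indeed, each group mean exceeds this error with probability at most \(1/4\) by Chebyshev's inequality, and Hoeffding's inequality applies to the number of such groups.

Let \(\|H\|_{F;a,b}\) and \(\|H\|_{a,b}\) be the largest Frobenius and spectral norms of an \(a\times b\) submatrix of \(H\). Our pilot estimate controls all of these norms at once. Scanning submatrices is a standard device in detection problems \citep{butucea2013}.

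\begin{proposition}\label{prop:pilot}
Under \eqref{eq:range}, there is an estimator \(\widehat\Omega\in\cM\), based on the first \(n\) observations, such that with probability at least \(1-p^{-7}\) the error \(\Delta=\Omega-\widehat\Omega\) satisfies
\begin{equation}\label{eq:scan}
\|\Delta\|_{F;a,b}^2\le C\,\frac{(a+b)\log p+ab}{n},\qquad
\|\Delta\|_{a,b}^2\le C(a+b)\lambda^2
\end{equation}
for all \(1\le a\le D\) and \(1\le b\le p\). In particular, \(|\Delta|_\infty\le C_2\lambda\) for a constant \(C_2\).
\end{proposition}

\begin{proof}
For every row set \(I\) and column set \(J\), of sizes \(a,b\le D\), form two lists of matrices \(Q\) supported on \(I\times J\). The first is a \(1/2\)-net of the Frobenius unit sphere, with at most \(5^{ab}\le e^{2ab}\) members. For these, put \(x_Q=5(a+b)\log p+2ab\). The second consists of the matrices \(uv^\top\), with \(u,v\) in \(1/4\)-nets of the unit spheres on \(I\) and \(J\). It has at most \(9^{a+b}\le p^{2(a+b)}\) members, and for these put \(x_Q=7(a+b)\log p\). By \eqref{eq:small}, \(x_Q\le n/9\).

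Let \(\widehat m_Q\) be the median-of-means estimate of \(\Ee X^\top QX=\langle Q,\Sigma\rangle\) at level \(x_Q\). Take \(\widehat\Omega\) to be the lexicographically first member of the compact set \(\cM\) such that
\[
|\langle Q,\widehat\Omega^{-1}\rangle-\widehat m_Q|\le9\sqrt{Kx_Q/n}\qquad\text{for all listed }Q,
\]
and take the identity if there is none. By \eqref{eq:moment}, the true \(\Omega\) is feasible except with probability at most \(\sum_Qe^{-x_Q}\le2\sum_{a,b\ge1}p^{-4(a+b)}\le p^{-7}\).

When it is feasible, \(H=\widehat\Omega^{-1}-\Sigma\) satisfies \(|\langle Q,H\rangle|\le18\sqrt{Kx_Q/n}\). Passing from a net to the sphere costs a factor of two, so \(H\) satisfies \eqref{eq:scan} for \(a,b\le D\). For \(b>D\), split the columns into at most \(2b/D\) groups of size at most \(D\). Both squared norms are subadditive over these groups. Since \(a\le D\), the bounds extend to all \(b\).

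We have \(\Delta=\Omega H\widehat\Omega\). By transposition, it suffices to show that left multiplication by a matrix \(\Pi\) with \(\|\Pi\|_1\le M\) increases both norms by at most a constant factor. We use the elementary inequality
\begin{equation}\label{eq:weights}
\sum_uw_uy_u\le M\max_{|I|=a}\sum_{u\in I}y_u
\qquad\text{if } y_u\ge0,\quad 0\le w_u\le M,\quad \sum_uw_u\le Ma.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:weights},
\[
\sum_{i\in I,\,j\in J}(\Pi H)_{ij}^2\le M\sum_u\Big(\sum_{i\in I}|\Pi_{iu}|\Big)\sum_{j\in J}H_{uj}^2\le M^2\|H\|_{F;a,b}^2.
\]
If \(u\) is a unit vector with at most \(a\) nonzero coordinates, split \(\Pi^\top u\) into successive groups of \(a\) coordinates in decreasing order of magnitude. Their Euclidean norms sum to at most \(\|\Pi^\top u\|+\|\Pi^\top u\|_1/\sqrt a\le2M\). Hence \(\|\Pi H\|_{a,b}\le2M\|H\|_{a,b}\).
\end{proof}

From the remaining \(n\) observations, form the summands of the debiased precision estimator of \citet{jankova2015},
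\begin{equation}\label{eq:xi}
\xi_t=2\widehat\Omega-\widehat\Omega X_{n+t}X_{n+t}^\top\widehat\Omega,\qquad t=1,\dots,n.
\end{equation}
Conditional on the pilot, their mean is
\[
\theta=2\widehat\Omega-\widehat\Omega\Sigma\widehat\Omega=\Omega-B,\qquad B=\Delta\Sigma\Delta.
\]
The usual bound on an entry of \(B\) is of order \(d\lambda^2\), which may far exceed \(\kappa\). The next proposition shows that few entries are large. The reason is that a large entry requires two columns of \(\Delta\) to overlap, and many overlaps would create a submatrix excluded by \eqref{eq:scan}.

\begin{proposition}\label{prop:remainder}
Assume \eqref{eq:range} and \eqref{eq:scan}. Let \(N\) be the number of ordered pairs \(i\ne j\) with \(|B_{ij}|>\kappa/4\). Then
\[
N\le CL\eta\,\ind(d\eta\ge c),\qquad \|B\|_F^2\le CL\Lambda\kappa^2,\qquad |B|_\infty\le C\lambda.
\]
\end{proposition}

\begin{proof}
Let \(S_j\) consist of \(j\) and the support of the \(j\)th column of \(\Delta\), and put \(a_j=|S_j|\). Since \(\Omega,\widehat\Omega\in\cM\), we have \(a_j\le D\), \(\sum_ja_j\le p+4L\le5L\) and \(\|\Delta\|_1\le2M\). The last claim follows from \(|B|_\infty\le|\Delta|_\infty\|\Sigma\Delta\|_1\).

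Put \(w_j(u)=\sum_{v\in S_j}|\Sigma_{uv}|\). Then \(w_j(u)\le M\) and \(\sum_uw_j(u)\le Ma_j\), while
\[
2|B_{ij}|\le\sum_{u\in S_i,\,v\in S_j}|\Sigma_{uv}|(\Delta_{ui}^2+\Delta_{vj}^2)
\le\sum_uw_j(u)\Delta_{ui}^2+\sum_vw_i(v)\Delta_{vj}^2.
\]
Let \(I_j=\{i\ne j:|B_{ij}|>\kappa/4\}\) and \(b_j=|I_j|\), so that \(N=\sum_jb_j\). Sum the last display over these pairs and use the symmetry of \(B\). By \eqref{eq:weights} and \eqref{eq:scan},
\[
\frac{N\kappa}{4}\le\sum_j\sum_uw_j(u)\sum_{i\in I_j}\Delta_{ui}^2
\le M\sum_{j:\,b_j>0}\|\Delta\|_{F;a_j,b_j}^2
\le C\,\frac{(L+N)\log p+DN}{n}.
\]
Dividing by \(\kappa\) gives \(N\le CL\eta+C\{\eta+1/(n\kappa^2)\}N\). The coefficient of \(N\) on the right is at most \(1/2\) for suitable \(c_0,C_0\), so \(N\le CL\eta\). Each column of \(\Delta\) has squared norm at most \(CD\lambda^2\). Therefore \(|B|_\infty\le Cd\eta\kappa\), and \(N=0\) when \(d\eta<c\).

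For the Frobenius norm, \(0\preceq B\preceq M\Delta^2\) gives \(\|B\|_F\le M\|\Delta^2\|_F\). We bound this in two ways. First,
\[
\|\Delta^2\|_F^2\le\|\Delta\|_1^2\|\Delta\|_F^2\le Cd^2L\lambda^4\le CLd^2\kappa^2.
\]
Second, let \(v\) be the \(j\)th column of \(\Delta\) and \(y=\Delta v\). Then
\[
\|v\|_1\le C\min(1,a_j\lambda),\qquad \|v\|^2\le C\lambda\|v\|_1,\qquad \|y\|_1\le2M\|v\|_1.
\]
Take \(b=\min(p,\lceil\lambda^{-3/2}\rceil)\). The \(b\) largest coordinates of \(y\) in absolute value are controlled by the spectral bound in \eqref{eq:scan}. Every other coordinate is at most \(\lambda^{3/2}\|y\|_1\) in absolute value. Thus
\[
\|y\|^2\le C(a_j+\lambda^{-3/2})\lambda^2\|v\|^2+\lambda^{3/2}\|y\|_1^2\le Ca_j\lambda^{5/2}.
\]
Summing over \(j\) gives \(\|\Delta^2\|_F^2\le CL\lambda^{5/2}\). Finally, \(\lambda^{5/2}\le\kappa^2\{(\log p)^5/n\}^{1/4}\) because \(n\kappa^2\ge1\).
\end{proof}

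We can now bound the error of adjusted turnover.

\begin{theorem}\label{thm:upper}
For all \(n\ge1\) and all parameters as in Section~2,
\[
\cR\le CL\big\{\Lambda e^{-cn\kappa^2}+\min(1,\eta)\,\ind(d\eta\ge c)\big\}.
\]
\end{theorem}

\begin{proof}
If \(n\kappa^2<C_0\) or \(\eta>c_0\), the estimator zero suffices, since \(T\le2L\).

Suppose that \(n\kappa^2>C_1\log p\). Estimate each entry of \(\Sigma\) by a median of means with \(x=4n\kappa^2/C_1\). All errors are at most \(\kappa/(4M^2)\) except with probability \(p^2e^{-x}\le e^{-x/2}\). On this event, some member of \(\cM\) has inverse within \(\kappa/(4M^2)\) of the estimates in every entry. Any such member satisfies \(|\Delta|_\infty\le M^2|\widehat\Omega^{-1}-\Sigma|_\infty\le\kappa/2\), and so has the correct graph. Comparing the two graphs, with the empty graph used if there is no such member, gives expected error at most \(4Le^{-x/2}\).

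It remains to treat \eqref{eq:range}. In each period, compute the pilot of Proposition~\ref{prop:pilot}. Set \(Z_e=1\) if \(|\widehat\Omega_e|>C_2\lambda\). For the other pairs, apply \eqref{eq:score} to the entries of \eqref{eq:xi}, with \(\sigma^2=KM^4\) and \(R=\lceil C_3\log p\rceil\). The estimator is \eqref{eq:adjust}, truncated to \([0,2L]\). Truncation cannot increase its error. Failure of either pilot contributes at most \(4Lp^{-7}\), so we condition on pilots satisfying \eqref{eq:scan}.

Pairs with \(|\widehat\Omega_e|>C_2\lambda\) are true edges, and their scores have no error. For weights \(w_e\), arranged in an upper triangular matrix \(W\), condition \eqref{eq:moment} gives
\[
\Var\Big(\sum_ew_e\xi_{te}\Big)=\Var(X^\top\widehat\Omega W\widehat\Omega X)\le KM^4\sum_ew_e^2.
\]
Hence Proposition~\ref{prop:calibration} applies to the remaining pairs. For these, \(|\theta_e|\le2C_2\lambda+|B|_\infty\le C\lambda\), so \(\theta_e^2/\tau^2\le C\log p\). Choose \(C_3\) so that \(\epsilon_R\le p^{-4}\). By \eqref{eq:small}, \(R\le n/2\) once \(c_0\) is small.

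Let \(\delta=e^{-cn\kappa^2}\), with \(c\) small enough that \(\delta\ge\max\{p^{-1},e^{-\kappa^2/(64\tau^2)}\}\). The Gaussian tail bound gives \(\pi(t)\le2\delta\) for \(|t|\le\kappa/4\), and \(1-\pi(t)\le\delta\) for \(|t|\ge3\kappa/4\). With \(\phi\) the normal density and \(x_\pm=(\kappa/2\pm t)/\tau\),
\[
F''(t)=\tau^{-2}\{x_+\phi(x_+)+x_-\phi(x_-)\}.
\]
For \(|t|\le\kappa/4\) we have \(x_\pm\ge\kappa/(4\tau)\), and \(x^3\phi(x)\le Ce^{-x^2/4}\) then gives \(|F''(t)|\le C\delta/\kappa^2\). Since \(F(0)=F'(0)=0\), it follows that \(F(t)\le C\delta t^2/\kappa^2\) on this interval.

Consider a pair with \(|B_e|\le\kappa/4\). If it is a nonedge, then \(F(\theta_e)\le C\delta B_e^2/\kappa^2\). If it is an edge, then \(|F(\theta_e)-1|\le3\delta\). In either case, the diagonal entry \(v_e\) of the covariance bound in Proposition~\ref{prop:calibration} is at most \(C\delta\). There are at most \(N\) other pairs, and they satisfy \(|F(\theta_e)-A_e|\le1\) and \(v_e\le1\). By Proposition~\ref{prop:remainder},
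\[
\sum_e|\Ee Z_e-A_e|\le C\delta\Big(L+\frac{\|B\|_F^2}{\kappa^2}\Big)+N+p^{-2}\le CL\Lambda\delta+N,
\qquad
\sum_ev_e\le Cp^2\delta+N.
\]
Let \(N_1,N_2\) be the values of \(N\) in the two periods. They are integers, so \(\sqrt{N_k}\le N_k\). Proposition~\ref{prop:scores} bounds the conditional error by \(C(L\Lambda\delta+p\sqrt\delta+N_1+N_2)\). The bound on \(N_k\) in Proposition~\ref{prop:remainder} completes the proof.
\end{proof}

Two features prevent errors from accumulating over the \(\asymp p^2\) nonedges. Their total bias is controlled by \(\|B\|_F^2\) and \(N\), both of which scale with the number of true links. Their total fluctuation scales with the square root of the number of pairs, which is again the size of a sparse network.

\section{Limits of turnover measurement}

We now show that both terms in Theorem~\ref{thm:upper} are needed. All data in this section are Gaussian. Fix \(\gamma\in(0,1/2)\), allow constants to depend on \(\gamma\), and assume
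\begin{equation}\label{eq:lowerrange}
5\le d\le p^{1/2-\gamma},\qquad \kappa\le c,\qquad p\ge C.
\end{equation}
The upper limit on \(d\) is the one used by \citet{ren2015}.

The \emph{record} of a node is its vector of \(4n\) observations over both periods. Let \(\nu\) be the standard Gaussian law of a record. A \emph{block} of size \(m\) is a finitely supported prior on pairs \((V_1,V_2)\) of \(m\times m\) covariance matrices with \(\|V_k-I\|\le1/2\). We identify it with the density \(\ell\) of its \(m\) records relative to \(\nu^{\otimes m}\), and write \(\ell_S\) for the marginal density of the records in \(S\). A single observation with covariance \(I+\Theta\) has likelihood ratio with second moment \(\det(I-\Theta^2)^{-1/2}\le\exp(\|\Theta\|_F^2)\) when \(\|\Theta\|\le1/2\). Independence and convexity therefore give
\begin{equation}\label{eq:l2}
\|\ell_S\|_{L^2}\le\max_{(V_1,V_2)}\exp\Big\{n\sum_{k=1}^2\|(V_k-I)_{SS}\|_F^2\Big\}.
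\end{equation}
To \emph{plant} \(J\) copies of a block, place independent copies on disjoint ordered sets of nodes chosen uniformly at random. All other nodes receive independent records from \(\nu\).

\begin{proposition}\label{prop:plant}
Let \(\ell,\ell'\) be blocks of size \(m\) with \(\ell_S=\ell'_S\) whenever \(|S|<g\). Suppose that \(\|\ell_S\|_{L^2}\) and \(\|\ell'_S\|_{L^2}\) are at most \(\chi^{|S|}\) for all \(S\), where \(\chi\ge1\). If \(Jm\le p/2\) and \(x=2m\chi/\sqrt p\le1/2\), then the laws of the data with \(J\) planted copies of \(\ell\) and of \(\ell'\) are within \(2Jx^g\) in total variation.
\end{proposition}

\begin{proof}
Replace the copies one at a time, as in Lindeberg's method. At each step, reveal the positions and records of the other \(J-1\) copies. This can only increase the distance. What remains is one block among \(p'\ge p/2\) otherwise independent nodes. The difference of the two densities is the average of \(\ell-\ell'\) over all placements.

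Write the Hoeffding decomposition
\[
\ell-\ell'=\sum_Sf_S,\qquad f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}(\ell_{S'}-\ell'_{S'}).
\]
The component \(f_S\) vanishes if \(|S|<g\). It integrates to zero in each of its arguments and is an orthogonal projection of \(\ell_S-\ell'_S\), so its norm is at most \(2\chi^{r}\), where \(r=|S|\). Copies of \(f_S\) placed on different \(r\)-sets of nodes are orthogonal. Its average over placements therefore has norm at most \(2\chi^r\binom{p'}r^{-1/2}\). Since \(r\le m\le p/4\), we have \(\binom{p'}r\ge(p/4)^r/r!\). Total variation is at most half the \(L^2\) distance, so each replacement costs at most
\[
\sum_{r=g}^m\binom mr\binom{p'}r^{-1/2}\chi^r\le\sum_{r\ge g}x^r\le2x^g.\qedhere
\]
\end{proof}

Small blocks are thus indistinguishable if they agree on all small sets of nodes, even when each is easily distinguished from independence. We apply this to a link whose presence depends on the joint signs of many weak neighbors. Hiding weak neighbors at random positions is the device used by \citet{ren2015} for one entry. Matching low-order marginals, in the spirit of the moment matching of \citet{lepski1999}, allows us to conceal many changes at once.

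\begin{theorem}\label{thm:lower}
Under \eqref{eq:lowerrange}, and even if the data are known to be Gaussian,
\[
\cR\ge cp\big\{e^{-6n\kappa^2}+\min(1,\eta)\,\ind(d\eta\ge C)\big\}.
\]
Moreover, if \(d\eta\ge C\), every test of \(T=0\) against \(T\ge cp\min(1,\eta)\) has worst-case error probabilities whose sum is at least \(1-Cp^{-1/4}\).
\end{theorem}

\begin{proof}
It suffices to prove the bound for each term separately. For the first, consider the \emph{pair block}, in which \(m=2\), \(V_1=I\), and \(V_2\) has unit variances and correlation \(\kappa\). Its precision matrix has off-diagonal entry \(-\kappa/(1-\kappa^2)\), and planting it gives members of \(\cM\). Compare it with two independent nodes. By \eqref{eq:l2}, we may take \(g=2\) and \(\chi=e^{n\kappa^2}\).

If \(p\ge64\chi^2\), plant \(J=\lfloor p/(64\chi^2)\rfloor\) copies. By Proposition~\ref{prop:plant}, the laws with \(T=0\) and \(T=J\) are within \(1/2\) in total variation. Hence \(\cR\ge J/4\ge cp\chi^{-2}\). If \(p<64\chi^2\), use a single copy at a fixed position. Since \(\ell=\min(1,\ell)\max(1,\ell)\), Cauchy--Schwarz gives \(1\le\int\min(1,\ell)\int(\ell+\ell^2)\). Thus
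\[
\cR\ge\frac12\int\min(1,\ell)\ge\frac1{4\chi^4}\ge\frac{p}{256\chi^6}.
\]

For the second term, suppose that \(d\eta\ge C\). Take \(g=4\) if \(d\le p^{1/8}\), and \(g=4\lceil1/\gamma\rceil\) otherwise. In both cases \(g<d\le p^{1/2-3/(2g)}\). Put
\[
h=\lceil40g/\eta\rceil,\qquad \beta=\sqrt{\kappa/h},\qquad m=gh+2.
\]
Then
\begin{equation}\label{eq:blocksize}
gh+1\le d,\qquad 25g^2h\kappa\le1.
\end{equation}
For \(h=1\), this follows from \(g<d\) and \(\kappa\le c\). For \(h\ge2\), it follows from \(h\le80g/\eta\le80gd/C\) and \(d\kappa\le M\).

A block consists of two hubs and \(g\) groups of \(h\) leaves. Given signs \(\zeta\in\{-1,1\}^g\), let \(V(\zeta)\) be the covariance of
\[
Y_1,\quad Y_2,\quad \beta(Y_1+\zeta_uY_2)+\varepsilon_{ul}\qquad(u\le g,\ l\le h),
\]
where \(Y_1,Y_2,\varepsilon_{ul}\) are independent standard normal variables. Let \(W\) be the \(m\times m\) matrix of loadings of the leaves on the hubs. Then \(W^2=0\), \(\|W\|_1=gh\beta\le1/5\), and
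\[
V(\zeta)=(I+W)(I+W)^\top,\qquad V(\zeta)^{-1}=(I-W)^\top(I-W).
\]
Both matrices are within \(1/2\) of the identity in \(\|\cdot\|_1\). In the precision matrix, every leaf is joined to both hubs with strength \(\beta\ge\kappa\), no two leaves are joined, and the entry between the hubs is \(\kappa\sum_u\zeta_u\). Planting \(J=\lfloor p/(2m)\rfloor\) copies gives at most \(p\) edges. By \eqref{eq:blocksize}, the resulting matrices belong to \(\cM\).

The signs are drawn independently in the two periods. Under \(\ell\), both sign vectors are uniform subject to \(\prod_u\zeta_u=-1\). Since \(g\) is a multiple of four, their sums cannot vanish. The two graphs are then identical and \(T=0\). Under \(\ell'\), the second vector is instead uniform subject to \(\prod_u\zeta_u=1\). Its sum vanishes with probability \(\rho=2^{1-g}\binom g{g/2}\), so \(T\sim\operatorname{Binomial}(J,\rho)\).

The covariance of a set of nodes depends only on the signs of the groups that it meets. Any \(g-1\) signs are independent and uniform under either constraint. Hence \(\ell_S=\ell'_S\) for \(|S|<g\). If \(S\) contains \(r\) leaves, then
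\[
\|(V(\zeta)-I)_{SS}\|_F^2\le4r\beta^2+4rgh\beta^4\le5r\beta^2.
\]
Since \(n\beta^2=(\log p)/(\eta h)\le(\log p)/(40g)\), inequality \eqref{eq:l2} gives
\begin{equation}\label{eq:leaves}
\max\{\|\ell_S\|_{L^2},\|\ell'_S\|_{L^2}\}\le\chi^r,\qquad \chi=p^{1/(4g)}.
\end{equation}
As \(m\le2d\), Proposition~\ref{prop:plant} applies with \(x\le4p^{-5/(4g)}\). The two laws of the data are within \(Cp^{-1/4}\) in total variation.

Finally, \(J\ge cp\min(1,\eta)\) and \(J\ge c\sqrt p\). By Chebyshev's inequality, \(T\ge\rho J/2\) under the second prior except with probability \(Cp^{-1/2}\). This proves the testing claim. Applying it to the test that rejects when \(\widetilde T>\rho J/4\) gives \(\cR\ge cJ\).
\end{proof}

The same constructions show how much harder it is to make statements about particular links. Bounds of the following two types are known in related models \citep{wang2010,ren2015,gangrade2020}. We prove them here so that the comparison concerns a single parameter class.

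\begin{proposition}\label{prop:links}
Assume \eqref{eq:lowerrange} and let \(p\to\infty\).
\begin{enumerate}
\item[(i)] If \(n\kappa^2\le(\log p)/5\), then for every estimator \(\widehat E\) of \(E_1\triangle E_2\) there is a Gaussian model with \(T=\lfloor p/4\rfloor\) in which \(\widehat E\) misclassifies at least \(\{1-o(1)\}T\) pairs in expectation.
\item[(ii)] If \(d\eta\ge C\), then every rule for deciding whether a given pair belongs to \(E_2\) satisfies \(s-q\le o(1)\). Here \(s\) is its smallest sensitivity and \(q\) its largest false-positive probability over the Gaussian models.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), plant \(J=\lfloor p/4\rfloor\) pair blocks and reveal all but one. The position \(e\) of the last block is uniform over \(\binom{p'}2\) pairs, with \(p'\ge p/2\). Compare this with the law under which \(e\) is uniform and the \(p'\) records are independent of \(e\) with law \(\nu^{\otimes p'}\). The likelihood ratio has \(L^2\) norm at most \(e^{2n\kappa^2}\le p^{2/5}\). By Cauchy--Schwarz,
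\[
\Pp(e\in\widehat E,\ |\widehat E|\le p)\le p^{2/5}\Big\{p\Big/\binom{p'}2\Big\}^{1/2}\longrightarrow0.
\]
Thus \(\widehat E\) captures \(o(J)\) changed links in expectation on the event \(|\widehat E|\le p\). On the complementary event it contains at least \(p-J\ge J\) false ones.

For (ii), take \(V_1=I\) and \(V_2=V(1,\dots,1)\). Place the hubs at the given pair and the leaves at random, so that the pair is an edge. Apply the Hoeffding decomposition to \(\ell-1\) in the leaf records, with the hub records held fixed. The component with no leaves is zero, because the hubs are independent and standard normal. As in \eqref{eq:leaves}, a component with \(r\) leaves has norm at most \(\chi^r\). The calculation in Proposition~\ref{prop:plant} bounds the total variation distance from the model \(\Omega_1=\Omega_2=I\) by \(\sum_{r\ge1}x^r\), which tends to zero.
\end{proof}

Combining the two theorems gives the conditions for consistency relative to network size and the optimal rates.

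\begin{corollary}\label{cor:rates}
Assume \eqref{eq:lowerrange} and let \(p\to\infty\) with \(L=O(p)\). Constants may also depend on the bound on \(L/p\).
\begin{enumerate}
\item[(i)] If \(n\ge(\log p)^5\), then \(\cR=o(p)\) if and only if \(n\kappa^2\to\infty\).
\item[(ii)] If \(d\to\infty\), then \(\cR=o(p)\) requires \(\eta\to0\) and \(n\kappa^2\to\infty\). Conversely, \(\cR=o(p)\) whenever \(\eta\to0\) and \(n\kappa^2\ge C\log\log p\).
\item[(iii)] Suppose that \(n\kappa^2\ge C\log d\). Then \(\cR\asymp p\min(1,\eta)\) if \(d\eta\ge C\), and \(\log(p/\cR)\asymp n\kappa^2\) if \(d\eta\le c\).
\end{enumerate}
\end{corollary}

\begin{proof}
The necessary conditions and the lower bounds on \(\cR\) follow from Theorem~\ref{thm:lower}. For the rest, apply Theorem~\ref{thm:upper}. In (i), \(\Lambda\le2\) and \(\eta=(\log p)n^{-1/2}(n\kappa^2)^{-1/2}\to0\). In (ii), \(\Lambda\le1+(\log p)^{5/4}\). In (iii), \(\Lambda\le2d^2\), so the exponential term of that theorem contributes at most \(pe^{-c'n\kappa^2}\le p/d\) for some \(c'>0\). If \(d\eta\ge C\), this is at most \(p\min(1,\eta)\).
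\end{proof}

\section{Numerical illustration}

The quantities in this section are calculated from the preceding results; none is simulated. We first consider the smallest block in Theorem~\ref{thm:lower}, with \(g=4\), \(h=1\) and \(\kappa=1/400\). It has six nodes and eight hub--leaf links of strength \(0.05\). Under no structural change, the link between the hubs has strength \(0.005\) in both periods. Under the alternative, its second-period strength is zero with probability \(3/4\) and \(0.01\) otherwise. One link in twelve therefore disappears on average. Nevertheless, for \(n\le2.5\log p\), the two laws of the data become indistinguishable as \(p\) grows.

Table~\ref{tab:rates} shows the role of the degree. In every row \(n\kappa^2=o(\log p)\), so no estimate of the set of changed links improves asymptotically on the empty set against the prior of Proposition~\ref{prop:links}(i). Turnover is consistently estimable in the last two rows. In the three cells with a negative power of \(\log p\), Proposition~\ref{prop:links}(ii) also applies, and even a prespecified link cannot be tested uniformly.

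\begin{table}[!htbp]
\centering
\small
\caption{Order of the minimax turnover error relative to network size}
\label{tab:rates}
\begin{tabular}{cccc}
\toprule
\(n\) & \(d=5\) & \(d\asymp(\log p)^{1/4}\) & \(d=\lfloor M/\kappa\rfloor\)\\
\midrule
\((\log p)^{1.4}\) & \(1\) & \(1\) & \(1\)\\
\((\log p)^{1.6}\) & \(\exp\{-\Theta((\log p)^{0.6})\}\) & \((\log p)^{-0.1}\) & \((\log p)^{-0.1}\)\\
\((\log p)^{1.9}\) & \(\exp\{-\Theta((\log p)^{0.9})\}\) & \(\exp\{-\Theta((\log p)^{0.9})\}\) & \((\log p)^{-0.4}\)\\
\bottomrule
\end{tabular}
\begin{flushleft}
\footnotesize
Notes: Entries give the order of \(\cR/p\) from Corollary~\ref{cor:rates}(iii), with \(\kappa=(\log p)^{-1/2}\) and \(L\asymp p\). Recovering the graphs requires \(n\) of order \((\log p)^2\).
\end{flushleft}
\end{table}

\section{Conclusion}

The observations from which a sparse partial-correlation network is estimated are enough to correct its turnover for sampling error. The correction needs neither known error rates nor homogeneous or independent edge errors. Its relative error has a term that is exponentially small in \(n\kappa^2\) and a term of order \((\log p)/(n\kappa)\), which comes from weak shared neighbors. Neither can be avoided. For empirical work, the implication is that the amount of rewiring may be measurable even when a list of changed links is unreliable.

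Some gaps remain. The bounds do not determine the constant in the exponent or the behavior at \(d\eta\asymp1\), and they match only for \(L\asymp p\). For growing degrees and \(n<(\log p)^5\), they do not fully settle consistency when \(n\kappa^2\) diverges more slowly than \(\log\log p\). The estimator uses the bounds that define the model, and its pilot is an exhaustive search for which we do not claim an efficient algorithm. Serial dependence and pervasive common factors, including a common volatility factor, lie outside the assumptions.

\end{document}
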